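# Causality and Critical Behavior in Two Dimensions: Computing the Total Variation Flow to High Precision Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-dimensional signals, the regularization parameter $\lambda$ of total variation (TV) denoising acts as a time variable, and a signal of length $n$ passes through at most $n-1$ critical values. For images, the evolution that keeps this causality is the TV flow. We prove three results about it. (1) With spatially varying weights, the flow on an image with two rows and $n$ pixels can have $2^{\Omega(n)}$ critical values. (2) Evaluating the flow on a weighted pixel grid, to a tolerance given in binary, is PSPACE-complete, although the denoising problem itself can be solved exactly in polynomial time. (3) The classical unweighted isotropic flow in the plane, started from one disc per pixel, reproduces the flow on any weighted grid, after rescaling, to any prescribed accuracy. Hence it too is PSPACE-hard to evaluate to a tolerance given in binary, and the contrast between two of $n$ discs can change sign $2^{\Omega(n)}$ times. The examples use exponentially small weights, overlaps and contrasts, described by polynomially many bits.

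## 1. Introduction

**1.1. The TV Denoising Model and the TV Flow.** The model of Rudin, Osher and Fatemi [21] replaces an image $u^{(0)}\in L^2(\mathbb R^2)$ by

$$T_\lambda u^{(0)}=\arg\min_u\ \tfrac12\|u-u^{(0)}\|^2+\lambda\,\mathrm{TV}(u),\qquad \mathrm{TV}(u)=\int_{\mathbb R^2}|Du|.\tag{1.1}$$

The TV flow $S_\lambda$ is the $L^2$ gradient flow of the same functional, formally

$$\partial_\lambda u=\operatorname{div}\big(Du/|Du|\big).\tag{1.2}$$

It is a standard nonlinear scale space [1, 2] and the basis of the spectral TV decomposition [5, 10]. On a rectangular grid of $n$ pixels we define $T_\lambda$ and $S_\lambda$ in the same way, with the Euclidean norm on $\mathbb R^n$ and with TV replaced by

$$J(v)=\sum_{\{i,j\}}w_{ij}|v_i-v_j|,\qquad 0\le w_{ij}\le1.\tag{1.3}$$

The sum runs over horizontal and vertical neighbors.

Yip and Park [26] studied a single row with unit weights. They proved *causality*, $T_{\lambda+\mu}=T_\mu\circ T_\lambda$, and showed that the solution is affine in $\lambda$ between at most $n-1$ critical values. The whole scale space can then be computed exactly by *parameter marching* from one critical value to the next. They proposed to carry this approach over to time-dependent equations and to other regularization problems. Related one-dimensional results appear in [8, 23].

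In general $S_\lambda=\lim_k(T_{\lambda/k})^k$ [4], so causality of $T_\lambda$ is equivalent to $T_\lambda=S_\lambda$. This identity fails in two dimensions [13, 15], and it is the flow that inherits the marching structure. On a weighted grid the flow is piecewise affine, and its velocity changes at finitely many *critical values* $\hat\lambda^{(k)}$ ([5]; see also [15, Proposition 4.2]). Between two of them the optimality condition for $T_\mu$ gives

$$S_\lambda v^{(0)}=T_{\lambda-\hat\lambda^{(k)}}\big(S_{\hat\lambda^{(k)}}v^{(0)}\big).$$

A finite algorithm of this kind also exists for the continuous anisotropic flow with data constant on rectangles [17]. For (1.2), explicit solutions are known for discs that are far enough apart [2]. These results leave open what it costs to follow the flow.

**1.2. Objectives.** We consider two computational problems. All input numbers are rationals written in binary, $\ell$ is the length of the input, and $\lambda,\delta\in(0,1]$.

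- **GridFlow.** Given a weighted grid, $v^{(0)}\in[-1,1]^n$, a pixel $i$, $\lambda$ and $\delta$, compute $(S_\lambda v^{(0)})_i$ to within $\delta$.
- **PlaneFlow.** A *disc picture* is a function $u^{(0)}=\max_i g_i\chi_{B_i}$, where $B_1,\dots,B_n$ are discs with radii in $[\frac12,1]$ and $g_i\in[0,1]$. Given a disc picture, an index $i$, $\lambda$ and $\delta$, compute the mean of $S_\lambda u^{(0)}$ over $B_i$ to within $\delta$.

*1.2.1. Critical λ's.* A weighted grid of size $2\times(6k+4)$ can have $2^k$ critical values (Theorem 2.3). The closest lower bounds known to us concern regularization paths. They are quadratic for weighted TV denoising on one row [3] and exponential for the lasso with a general design matrix [18].

*1.2.2. The Cost of Causality.* A large number of critical values does not exclude an algorithm that skips them. We show that GridFlow is PSPACE-complete, so no algorithm runs in time polynomial in $\ell$ unless P = PSPACE. Time $\ell^{O(1)}\delta^{-2}$ is achievable, whereas time $\ell^{O(1)}\delta^{-o(1)}$ would refute the Exponential Time Hypothesis (Theorem 3.3). By contrast, $T_\lambda v^{(0)}$ solves a convex quadratic program and can be computed exactly in polynomial time [16]; see also [7].

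PSPACE-completeness is known for following the simplex method [9] and for differential equations with a specially designed Lipschitz right-hand side [14]. Symmetric neural networks can have exponential transients and perform general computations [11, 20, 22]. From that literature we borrow the use of rapidly decreasing weights to make a symmetric coupling act in one direction. Those networks store bits in the wells of a nonconvex energy. The TV flow has a convex energy, contracts distances and preserves order, so we need a different mechanism. We encode bits as signs of oscillations with mean zero.

*1.2.3. Dynamics in the Plane.* Our main result is that the same phenomena occur in equation (1.2), which has no weights and no anisotropy. Slightly overlapping discs behave like pixels, and the lengths of their common chords behave like weights (Theorem 4.3). It follows that PlaneFlow is PSPACE-hard (Theorem 4.4). On the hard instances, the corresponding mean for (1.1) can be computed to the same tolerance in polynomial time. The proof combines the calibration of a disc [2] with an a posteriori estimate in the spirit of [19]. We know of no earlier hardness result for (1.2).

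In §2 we show that grid flows imitate cascades of integrators, and we count critical values. In §3 we make cascades compute. In §4 we pass from grids to the plane, and §5 lists open questions.

## 2. Construction of Exponentially Many Critical λ's

Let $\operatorname{Sign}(x)=\{\operatorname{sgn}x\}$ for $x\ne0$ and $\operatorname{Sign}(0)=[-1,1]$. The grid flow $v(\lambda)=S_\lambda v^{(0)}$ is the unique Lipschitz curve starting at $v^{(0)}$ that satisfies, for almost every $\lambda$,

$$v_i'=\sum_jw_{ij}s_{ij},\qquad s_{ij}=-s_{ji}\in\operatorname{Sign}(v_j-v_i).\tag{2.1}$$

From now on $\lambda\in[0,1]$. Identities between step functions are understood up to finitely many points.

**2.1. Cascades of Integrators.** A *cascade* is a finite directed acyclic graph, with multiple arcs allowed, together with rational initial values $x_k(0)\in[-1,1]$ at its nodes. A node without incoming arcs is a *source* and has initial value $\pm1$. Every other node must have an odd number of incoming arcs. The *state* $x_k$ and the *output* $y_k$ of node $k$ are

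$$x_k(\lambda)=x_k(0)+\sum_{j\to k}\int_0^\lambda y_j,\qquad y_k=\operatorname{sgn}x_k,\tag{2.2}$$

where arcs are counted with multiplicity. The *level* $d(k)$ is the length of a longest path ending at $k$. The largest level is the *depth* $D$. We write $A\ge2$ for a bound on the in-degrees.

**Lemma 2.1.** *The state $x_k$ is piecewise affine with at most $(A+1)^{d(k)}$ pieces. Its slopes are odd integers unless $k$ is a source. For every $\eta>0$,*

$$|\{\lambda:|x_k(\lambda)|\le\eta\}|\le2\eta(A+1)^{d(k)}.\tag{2.3}$$

*Proof.* The claims are clear for sources. Let $k$ have level $d\ge1$. By induction, each predecessor has at most $(A+1)^{d-1}$ zeros. Hence $x_k$ has at most $1+A(A+1)^{d-1}\le(A+1)^d$ pieces. On each piece the slope is a sum of an odd number of terms $\pm1$. Each piece therefore contributes at most $2\eta$ to the measure in (2.3). ∎

**2.2. Reducing Cascades to TV Flows.** A *layout* of a cascade in a grid assigns to its nodes disjoint connected sets of pixels $P_k$, such that $P_j$ and $P_k$ are joined by a grid edge whenever $j\to k$. We fix one such edge for each adjacent pair and call it a *contact*.

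If the underlying graph is planar and has $m$ nodes, a layout in a grid with $O(m^2)$ pixels can be found in polynomial time. Indeed, by [25] the nodes can be drawn as disjoint horizontal segments, with adjacent pairs joined by nonoverlapping vertical segments that meet no other node, and with integer coordinates of size $O(m)$. Let $P_k$ consist of the lattice points of the segment of $k$ and the interior lattice points of the segments of its incoming arcs.

Given a layout and a small $\varepsilon>0$, define weights and data as follows.

- A grid edge with both ends in the same $P_k$ has weight $1$.
- Each arc $j\to k$ adds $|P_k|\varepsilon^{d(k)}$ to the weight of its contact.
- On $P_k$ the datum is $\varepsilon^{d(k)}x_k(0)$.
- All other weights and data are $0$.

**Lemma 2.2.** *Suppose the grid has $n\ge2$ pixels. Let $0<\eta\le1$, $K=9(A+1)^D$ and $0<\varepsilon\le\eta/(nAK^D)$. Then all weights lie in $[0,1]$, and*

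$$|\varepsilon^{-d(k)}v_i(\lambda)-x_k(\lambda)|\le\eta\qquad\text{for all }i\in P_k,\ \lambda\in[0,1].$$

*Proof.* Put $e=nA\varepsilon\le1$. The total weight of all contacts is at most $e$, which gives the first claim.

*Step 1. The flow stays constant on each $P_k$.* Let $\bar v$ be the mean of $v$ on $P_k$, and let $\operatorname{osc}$ be the difference between its maximum and minimum there. By (2.1) and the connectedness of $P_k$,

$$\frac12\frac{d}{d\lambda}\sum_{i\in P_k}(v_i-\bar v)^2\le-\sum_{\text{edges }\{i,j\}\subset P_k}|v_i-v_j|+e\operatorname{osc}\le0.$$

The sum on the left vanishes initially, so it vanishes always. Write the common value on $P_k$ as $\varepsilon^{d(k)}X_k$.

*Step 2. The equation for $X_k$.* Summing (2.1) over $P_k$ cancels the interior edges. After division by $|P_k|\varepsilon^{d(k)}$ we obtain

$$X_k'=\sum_{j\to k}s_{kj}+f_k,\qquad s_{kj}\in\operatorname{Sign}\big(X_j-\varepsilon^{d(k)-d(j)}X_k\big).$$

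The term $f_k$ comes from the outgoing arcs, and $|f_k|\le\sum_{k\to l}|P_l|\varepsilon\le e$. In particular $|X_k|\le A+2\le2A$, so $\varepsilon|X_k|\le e$.

*Step 3. The error.* We prove $|X_k-x_k|\le K^{d(k)}e$ by induction on the level. For sources it follows from $|f_k|\le e$.

Let $d(k)=d\ge1$ and $j\to k$. Then $s_{kj}=y_j$ unless $|x_j|\le2K^{d-1}e$. By (2.3), the exceptional set has measure at most $4K^{d-1}e(A+1)^{D-1}$. On it $|s_{kj}-y_j|\le2$. Integrating and summing over at most $A$ arcs gives

$$|X_k-x_k|\le8(A+1)^DK^{d-1}e+e\le K^de.$$

Finally, $K^De\le\eta$. ∎

We always take $\varepsilon$ to be the largest admissible power of two. Then

$$\log(1/\varepsilon^D)=O\big(D^3\log A+D\log(n/\eta)\big).\tag{2.4}$$

**2.3. Critical λ's on Two Rows.** The next construction doubles the frequency of an oscillation with six additional columns.

**Theorem 2.3.** *For every $k\ge1$ there are weights and data on the $2\times(6k+4)$ grid, with $k^{O(1)}$ bits in total, whose flow has at least $2^k$ critical values. Moreover, there are two neighboring pixels and $2^{k+1}$ times in $[0,1]$ at which the difference of their values alternates in sign and has modulus at least $2^{-k^{O(1)}}$.*

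*Proof.* The triangular wave $\Delta(t)=\frac14-\operatorname{dist}(t,\mathbb Z)$ satisfies $\Delta'(t-\frac14)=\operatorname{sgn}\Delta(t)$. Call a node an *$N$-clock* if its output is $\operatorname{sgn}\Delta(\phi)$, where $\phi=N\lambda-\theta$ for some $\theta$. A node with state $\frac12-\lambda$, fed by a source $-1$, is a $1$-clock.

Given an $N$-clock, attach to it a single node $a$ and a chain $b_1\to b_2\to b_3$. With suitable initial values their states are

$$x_a=\frac{\Delta(\phi-\frac14)-\frac18}N,\quad x_{b_1}=\frac{\Delta(\phi-\frac14)}N,\quad x_{b_2}=\frac{\Delta(\phi-\frac12)}N,\quad x_{b_3}=\frac{\Delta(\phi-\frac34)-\frac18}N.$$

Thus $y_a=1$ when $\operatorname{dist}(\phi-\frac14,\mathbb Z)<\frac18$, and $y_{b_3}=1$ when $\operatorname{dist}(\phi-\frac34,\mathbb Z)<\frac18$. Otherwise these outputs are $-1$. Hence

$$y_a+y_{b_3}+1=\operatorname{sgn}\Delta(2\phi-\tfrac12).$$

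A node fed by $a$, $b_3$ and a new source $+1$ can therefore be given the state $\Delta(2\phi-\frac34)/(2N)$. It is a $2N$-clock.

Repeat this $k$ times. In the layout, each of the $k+1$ clocks so obtained occupies a $2\times3$ block except for the bottom middle pixel, which holds its source. Consecutive blocks are separated by three columns, with $a$ filling the top row and $b_1,b_2,b_3$ the bottom row. This uses $6k+3$ columns. The last column is unused, so its values remain $0$.

The state of the last clock takes the values $\pm2^{-k-2}$ alternately at $2^{k+1}$ times. Apply Lemma 2.2 with $\eta=2^{-k-3}$, and compare a pixel of this clock with its neighbor in the last column. Together with (2.4), this gives the alternation and the bounds on the numbers involved. The velocity of that pixel changes sign at least $2^{k+1}-2\ge2^k$ times. ∎

Zero weights are only a convenience. Replacing them by $\zeta>0$ adds to (2.1) a forcing term of norm at most $4\zeta\sqrt n$. By monotonicity of $\partial J$, this changes the flow on $[0,1]$ by at most the same amount. Theorems 2.3 and 3.3 therefore also hold with strictly positive weights.

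## 3. Causality and Computation

We now use the binary digits of $\lambda$ as Boolean variables, with $+1$ for true and $-1$ for false. Let $r_a(\lambda)=(-1)^{\lfloor2^a\lambda\rfloor}$, $a\ge1$, be the Rademacher functions. For a finite set $E$ of positive integers, let $r_E=\prod_{a\in E}r_a$ be the corresponding Walsh function. Put $\Lambda_a(\lambda)=\operatorname{dist}(\lambda,2^{1-a}\mathbb Z)$. If $g$ depends only on $r_1,\dots,r_{a-1}$, then

$$\int_0^\lambda g\,r_a=g(\lambda)\Lambda_a(\lambda).\tag{3.1}$$

So a node with initial value $0$ and total input $g\,r_a$ has output $\operatorname{sgn}g$.

**3.1. Generating Walsh Functions.** A cascade has no negative couplings. We therefore generate each function together with its negative.

**Lemma 3.1.** *Let $\emptyset\ne E\subset\{1,\dots,N\}$ and let $b\ge1$ be an integer. There is a planar cascade with two nodes whose outputs are $r_E$ and $-r_E$. It has depth at most $3\lceil N/b\rceil+1$, in-degrees below $2^{b+3}$, and $O(2^b\lceil N/b\rceil)$ nodes. It can be constructed in time polynomial in $N$ and $2^b$.*

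*Proof.* Suppose two nodes on a common face have outputs $\pm g\,r_a$, where $g$ is a product of some of $r_1,\dots,r_{a-1}$. Let $\emptyset\ne G\subset\{a,\dots,a+b\}$. We describe a *stage* of at most three layers that produces two nodes on a common face with outputs $\pm g\,r_G$.

Let $G'=G$ if $|G|$ is odd, and $G'=G\cup\{a+b+1\}$ otherwise. Put $c=a+b+2$. The function $r_{G'}r_c$ has an even number of factors. Each factor has period $2^{1-a}$ and changes sign under the reflection $\lambda\mapsto2^{1-a}-\lambda$. Consequently

$$r_{G'}r_c=\psi(\Lambda_a),$$

where $\psi:(0,2^{-a})\to\{\pm1\}$ jumps only at multiples of $2^{-c}$.

Extend $\psi$ to an odd function. Its jump points $t_m$ are then odd in number, and there are fewer than $2^{b+3}$ of them. We have

$$\psi(x)=\sum_m\alpha_m\operatorname{sgn}(x-t_m),\qquad\alpha_m\in\{\pm1\}.$$

There is no additive constant, because $\psi$ has opposite values at the two ends of its domain.

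For each $m$, create a node with initial value $-\alpha_mt_m$, fed by the node with output $\alpha_mg\,r_a$. By (3.1) its state is $\alpha_m(g\Lambda_a-t_m)$. The outputs of these nodes add up to

$$\psi(g\Lambda_a)=g\,r_{G'}r_c.$$

Feed them all into a node with initial value $0$. By (3.1) its output is $g\,r_{G'}$. If $G'\ne G$, one further node with initial value $0$ removes the factor $r_{a+b+1}$. The same construction with $-\psi$ gives $-g\,r_G$.

To check planarity, draw in the common face a quadrilateral whose opposite corners are the two old nodes and the two summing nodes. Every path of length two just created joins adjacent corners and can be drawn along the corresponding side. The interior of the quadrilateral stays free and accommodates the two further nodes, if they are needed. So the new output nodes lie on a common face.

Start with two nodes with states $\pm(\frac12-\lambda)$, whose outputs are $\pm r_1$. Apply stages with $a=1,1+b,1+2b,\dots$. Take $G=(E\cap[a,a+b))\cup\{a+b\}$ as long as $\max E\ge a+b$, and $G=E\cap[a,a+b)$ at the last stage. There are at most $\lceil N/b\rceil$ stages. ∎

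We call such a cascade a *generator*.

**3.2. Evaluating Quantified Formulas.** Consider a formula $\Phi=Q_1\xi_1\cdots Q_\nu\xi_\nu\,\varphi$, where $\nu\ge1$, each $Q_i$ is $\exists$ or $\forall$, and $\varphi$ is built from literals by binary $\wedge$ and $\vee$. Deciding whether $\Phi$ is true is PSPACE-complete [24]. The idea of the next lemma is that an integrator can evaluate a quantifier by averaging over one digit of $\lambda$.

**Lemma 3.2.** *From $\Phi$ one can construct in polynomial time a planar cascade, with in-degrees below $16$, in which one state satisfies $x(\frac12)\ge\frac14$ if $\Phi$ is true and $x(\frac12)\le-\frac14$ if $\Phi$ is false.*

*Proof.* For all $d\ge1$ put

$$\xi_d=r_{7d},\qquad\omega_d=r_1r_8\cdots r_{7d-6},\qquad\omega_0=1.$$

A *$d$-interval* is a dyadic interval of length $2^{-7(d-1)}$. Give the root of the syntax tree of $\Phi$ depth $1$. The quantifiers then have depths $1,\dots,\nu$. The truth value $F(\lambda)$ of a subformula at depth $d$ depends only on $\xi_1,\dots,\xi_{\min(d-1,\nu)}$, so it is constant on $d$-intervals.

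Working up from the leaves, we construct for each vertex at depth $d$ a node with output $\omega_{d-1}h$, such that:

(a) $h(\lambda)$ is determined by $\xi_1(\lambda),\dots,\xi_{d-1}(\lambda)$ and the position of $\lambda$ within its $d$-interval;

(b) on each $d$-interval, $h=F$ outside a set of relative measure at most $\frac18$.

For a literal $\pm\xi_i$, use a generator for $\pm\omega_{d-1}\xi_i$ with $b=1$. Both properties hold, since $i\le\nu\le d-1$.

Now take an inner vertex at depth $d$. Let $\omega_dh_1$ and $\omega_dh_2$ be the outputs of its children, where the single child of a quantifier is counted twice. Put $\beta=1$ for $\vee$ and $\exists$, and $\beta=-1$ for $\wedge$ and $\forall$. Create a node with initial value $0$, fed by the children and by a new generator for $\beta\omega_d$. Its state satisfies

$$x'=\omega_{d-1}\,r_{7d-6}\,H,\qquad H=h_1+h_2+\beta.$$

Fix a $d$-interval $I$. By (a) for the children, $H$ is periodic on $I$ with period $P=2^{1-7d}=|I|/64$. Let $\mu$ be its mean.

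If the $h_i$ were the exact truth values, this mean would be $F_1+F_2+\beta$. Here $F_1,F_2$ are the values of the two operands or, for a quantifier, the values of the child at $\xi_d=\pm1$. In both cases $F_1+F_2+\beta$ is an odd integer with sign $F$. By (b), each $h_i$ changes the mean by at most $\frac14$. Therefore

$$F\mu\ge\tfrac12.\tag{3.2}$$

Let $e$ be the primitive of $H-\mu$ that vanishes at the left end of $I$. It vanishes after each full period, and $|H-\mu|\le4$, so $|e|\le2P$. On $I$ the factor $\omega_{d-1}$ is constant, while $r_{7d-6}$ is $1$ on the first half and $-1$ on the second. Thus $x'$ has integral zero over every $d$-interval, and $x$ vanishes at their endpoints. On $I$ we get

$$x(\lambda)=\omega_{d-1}\big[\mu\operatorname{dist}(\lambda,\partial I)+r_{7d-6}(\lambda)\,e(\lambda)\big].\tag{3.3}$$

Let $h$ be the sign of the bracket. It satisfies (a), because $H$ on $I$ is determined by $\xi_1,\dots,\xi_{d-1}$ and the position in $I$. By (3.2), $h=F$ wherever $\operatorname{dist}(\lambda,\partial I)>4P$. The remaining set has relative measure $8P/|I|=\frac18$, which proves (b).

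At the root, $I=[0,1]$ and (3.3) gives $x(\frac12)=\mu/2$. The stated inequalities follow from (3.2). The cascade is a tree to which disjoint planar generators are attached by bridges, so it is planar. Its size is polynomial by Lemma 3.1. ∎

**3.3. Complexity of the Flow on Grids.** The Exponential Time Hypothesis (ETH) [12] states that, for some $s>0$, no algorithm decides 3-SAT with $\nu$ variables in time $O(2^{s\nu})$.

**Theorem 3.3.**

(i) *GridFlow can be solved in space $\ell^{O(1)}$ and time $\ell^{O(1)}\delta^{-2}$.*

(ii) *GridFlow is PSPACE-hard.*

(iii) *Assume ETH. For every $c\ge1$ there is $\gamma>0$ such that no algorithm solves GridFlow in time $O(\ell^c\delta^{-\gamma})$.*

*Proof.* (i) Take $m=\lceil64n/\delta^2\rceil$ explicit steps of size $\tau=\lambda/m$:

$$v_i^{k+1}=v_i^k+\tau\sum_jw_{ij}\operatorname{sgn}(v_j^k-v_i^k).$$

Let $\hat v$ be the piecewise affine interpolant. All subgradients of $J$ have norm at most $4\sqrt n$, and $\|\hat v-v^k\|\le4\sqrt n\,\tau$ during step $k$. Monotonicity of $\partial J$, applied at $v^k$ and at the exact flow $v$, gives

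$$\tfrac12\big(\|\hat v-v\|^2\big)'\le8\sqrt n\cdot4\sqrt n\,\tau.$$

So the final error is at most $\delta$. The iterates are bounded by $5$ and share a denominator with polynomially many bits. Only the current iterate and a counter need to be stored.

(ii) Lay out the cascade of Lemma 3.2 and apply Lemma 2.2 with $\eta=\frac18$. By (2.4), the instance has polynomial length. The value of a root pixel at $\lambda=\frac12$ has modulus at least $\varepsilon^D/8$, and its sign is the truth value of $\Phi$. The tolerance $\delta=\varepsilon^D/16$ determines this sign.

(iii) Let $\varphi$ be a 3-CNF formula in the variables $r_1,\dots,r_\nu$, with $m=O(\nu^3)$ clauses. Fix an integer $L$, and use generators with $N=\nu+2$ and $b=\lceil N/L\rceil$. Add three layers of nodes, all with initial value $0$. Their outputs are computed from (3.1).

- For a clause with literals $l_1,l_2,l_3$, feed a node with the three functions $l_ir_{\nu+1}r_{\nu+2}$ and with two copies of $r_{\nu+1}r_{\nu+2}$. Its output is $r_{\nu+1}$ times the truth value of the clause.
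- Feed the $m$ clause nodes and $m-1$ copies of $-r_{\nu+1}$ into one node. Its output is $\varphi(r_1,\dots,r_\nu)$.
- Feed this output into a last node. If $\varphi$ has $Z$ satisfying assignments, its state at $\lambda=1$ is $-1+2^{1-\nu}Z$.

With a separate generator for each input, this cascade is planar. Its depth is at most $3L+4$, and for fixed $L$ it has $2^{\nu/L}\nu^{O(1)}$ nodes and arcs. Apply Lemma 2.2 with $\eta=2^{-\nu-2}$. A solution of GridFlow with $\delta=\varepsilon^D\eta$ then determines $Z$. By (2.4),

$$\ell\le2^{2\nu/L}\nu^{O(1)},\qquad\delta^{-1}\le2^{C_L\nu},\tag{3.4}$$

where $C_L$ depends only on $L$. The reduction takes time $2^{O(\nu/L)}\nu^{O(1)}$, with absolute constants in the exponents.

Suppose that for some $c$ an algorithm as in (iii) exists for every $\gamma>0$. Taking $\gamma=1/(LC_L)$ decides 3-SAT in time $2^{O(c\nu/L)}\nu^{O(c)}$. Since $L$ is arbitrary, this contradicts ETH. ∎

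## 4. Geometry of the Flow in the Plane

We use the following standard facts about TV on $L^2(\mathbb R^2)$ [1, 2, 4].

**(F1)** We have $p\in\partial\mathrm{TV}(u)$ if and only if $\langle p,g\rangle\le\mathrm{TV}(g)$ for all $g\in L^2$, with equality at $g=u$.

**(F2)** If $\mathrm{TV}(u^{(0)})<\infty$, the flow $u(\lambda)=S_\lambda u^{(0)}$ is absolutely continuous in $L^2$. It satisfies $-u'\in\partial\mathrm{TV}(u)$ almost everywhere, and $\int_0^\infty\|u'\|^2\le\mathrm{TV}(u^{(0)})$.

**(F3)** Both $S_\lambda$ and $T_\lambda$ preserve order and do not increase the supremum norm. For a disc $B$ of radius $R$ and $g\ge0$, both map $g\chi_B$ to $(g-2\lambda/R)_+\chi_B$.

Fix a grid with $n$ pixels, rational weights $w_{ij}\in[0,1]$ and a rational datum $v^{(0)}\in[-1,1]^n$. Let $\rho$ be rational with $0<\rho\le c_0/n^2$, where $c_0$ is a sufficiently small absolute constant. All constants implied by $O(\cdot)$ in this section are absolute.

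**4.1. Placing the Discs.** Pixel $i$ is represented by a disc $B_i$ of radius

$$R_i=1-\frac\rho2\sum_jw_{ij}\in[1-2\rho,1].\tag{4.1}$$

Overlaps shorten the exposed boundary of a disc and slow its decay. The choice (4.1) compensates for this to first order.

**Lemma 4.1.** *One can compute in polynomial time rational centers with the following properties. The center for the pixel in position $(k,l)$ is within $O(n\rho)$ of $(2k,2l)$. For neighbors $i,j$, the two circles have a common chord that lies between the centers and whose half-length $a_{ij}$ satisfies*

$$\rho^2\le a_{ij}-\tfrac\pi2\rho\,w_{ij}\le3\rho^2.\tag{4.2}$$

*Proof.* The half-length is $a$ when the distance between the centers is $\sqrt{R_i^2-a^2}+\sqrt{R_j^2-a^2}$. Let $d_{ij}$ be this distance for $a=\frac\pi2\rho w_{ij}+2\rho^2$. Then $|d_{ij}-2|\le4\rho+O(\rho^2)$.

Number the positions from $0$. Centers $(X_{kl},Y_{kl})$ realize all the distances $d_{ij}$ if

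$$X_{kl}=\sum_{m<k}\sqrt{d_{(m,l),(m+1,l)}^2-(Y_{m+1,l}-Y_{ml})^2},$$

$$Y_{kl}=\sum_{m<l}\sqrt{d_{(k,m),(k,m+1)}^2-(X_{k,m+1}-X_{km})^2}.$$

Consider the box $|X_{kl}-2k|,\,|Y_{kl}-2l|\le5n\rho$. There each square root differs from $2$ by at most $4\rho+O(n^2\rho^2)\le5\rho$. So the right-hand sides map the box into itself. Their Lipschitz constant in the maximum norm is $O(n^2\rho)\le\frac12$.

Hence there is a fixed point, and $O(\log(1/\rho))$ rounded iterations give rational centers whose distances are within $\rho^4$ of the $d_{ij}$. For $a\ge\rho^2$, the derivative of the distance with respect to $a$ has modulus at least $2\rho^2$. The half-lengths therefore change by less than $\rho^2$, which gives (4.2). ∎

Since $c_0$ is small, we have $\rho^2\le a_{ij}\le2\rho$. Discs of non-neighboring pixels are at least $\frac12$ apart, and the chords of a disc lie in directions close to the coordinate axes.

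Let $\Omega_i$ be $B_i$ with the caps beyond its chords removed. Each cap belongs to the cell of the corresponding neighbor and has area $O(\rho^3)$. So the cells $\Omega_i$ partition $\bigcup_iB_i$ up to a null set. Let $\Omega_\infty$ be the rest of the plane.

**4.2. An Approximate Calibration.** The next lemma turns the edge variables $s_{ij}$ of (2.1) into a vector field in the plane.

**Lemma 4.2.** *Let $V=\sum_iV_i\chi_{\Omega_i}$ with $0\le V_i\le5$, and let $s_{ij}=-s_{ji}\in\operatorname{Sign}(V_j-V_i)$. Put*

$$b_i=-2+\rho\sum_jw_{ij}s_{ij}.$$

*There is a compactly supported field $z$ with $|z|\le1$ and $\operatorname{div}z\in L^\infty(\mathbb R^2)$ such that*

$$\int_{\Omega_i}|\operatorname{div}z-b_i|^2=O(\rho^3),\qquad\sup_{\Omega_\infty}|\operatorname{div}z|=O(\rho^{-6}),\tag{4.3}$$

$$\mathrm{TV}(V)\le-\langle\operatorname{div}z,V\rangle+O(n\rho^3).\tag{4.4}$$

*Proof. Step 1. The field in a cell.* Use polar coordinates $(r,\theta)$ about the center of $B_i$, and write $R=R_i$. The chord shared with $j$ subtends an angular interval of length $2\alpha_{ij}$, where $R\sin\alpha_{ij}=a_{ij}$. By (4.2),

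$$\alpha_{ij}=\tfrac\pi2\rho\,w_{ij}+O(\rho^2),\qquad\cos\alpha_{ij}\ge\kappa:=1-4\rho^2.$$

Define $\sigma(\theta)\in[-1,1]$ as follows.

- On the interval of the chord shared with $j$, let $\sigma=\kappa s_{ij}/\cos\alpha_{ij}$.
- On an interval of length $\rho^3$ on each side of it, let $\sigma=0$.
- At all remaining angles, which we call *free*, let $\sigma=-1$.

The mean of $\sigma$ is $\bar\sigma=-1+\frac\rho2\sum_jw_{ij}(1+s_{ij})+O(\rho^2)$. Together with (4.1), this gives

$$2\bar\sigma/R=b_i+O(\rho^2).\tag{4.5}$$

The function $\zeta(\theta)=2\int_0^\theta(\bar\sigma-\sigma)$ is periodic. It is $O(\rho)$, because $\int|\sigma+1|\,d\theta=O(\rho)$. Put $R_*=R(1-C_1\rho^2)$ and define in $\Omega_i$

$$z=\frac rR\Big(\sigma(\theta)\,e_r+\chi_{\{r<R_*\}}\,\zeta(\theta)\,e_\theta\Big).$$

For a large absolute constant $C_1>4$, the disc $\{r\le R_*\}$ misses the chords and $|z|\le1$. The normal component of $z$ is continuous across rays and across the circle $r=R_*$. Hence

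$$\operatorname{div}z=2\bar\sigma/R\quad(r<R_*),\qquad\operatorname{div}z=2\sigma/R\quad(r>R_*).$$

The layer $r>R_*$ has thickness $O(\rho^2)$. In it, $\operatorname{div}z-b_i$ is $O(\rho)$ at free angles, and is $O(1)$ on the remaining part, whose area is $O(\rho^3)$. With (4.5) this proves the first estimate in (4.3).

On the chord shared with $j$, the outward normal component of $z$ is $\sigma\cos\alpha_{ij}=\kappa s_{ij}$. Since $s_{ij}=-s_{ji}$, the fields of adjacent cells have matching normal components.

*Step 2. The field outside.* Let the *collar* of $B_i$ consist of the points with a free angle and $R<r<R+\rho^6$. For such a point, the coordinate in the direction of the center of a neighbor $j$ is at most

$$R\cos(\alpha_{ij}+\rho^3)+\rho^6\le R\cos\alpha_{ij}-\rho^3a_{ij}+\rho^6<R\cos\alpha_{ij}.$$

So the collar lies strictly on the side of the chord's line that contains the center of $B_i$. On that side $B_j$ is contained in $B_i$. The collars are therefore pairwise disjoint and lie in $\Omega_\infty$.

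Set $z=-\big(1-(r-R)\rho^{-6}\big)e_r$ on each collar and $z=0$ in the rest of $\Omega_\infty$. Normal components are again continuous across all interfaces. Thus $\operatorname{div}z$ has no singular part, and the second estimate in (4.3) holds.

*Step 3. The energy.* Let $L_i$ be the length of $\partial\Omega_i\cap\partial B_i$, and let $L_i'=L_i-O(\rho^3)$ be the length of its free part. Then

$$\mathrm{TV}(V)=\sum_iL_iV_i+\sum_{\{i,j\}}2a_{ij}|V_i-V_j|.$$

The divergence theorem on each cell, with $s_{ij}(V_j-V_i)=|V_i-V_j|$, gives

$$-\langle\operatorname{div}z,V\rangle=\sum_iL_i'V_i+\kappa\sum_{\{i,j\}}2a_{ij}|V_i-V_j|.$$

The difference is $O(n\rho^3)$, which proves (4.4). ∎

**4.3. Dynamics of the Discs.** We raise the discs far above the background. Put

$$M=\rho^{-9},\qquad u^{(0)}=\max_i\,(M+\rho v_i^{(0)})\chi_{B_i}.\tag{4.6}$$

**Theorem 4.3.** *There is an absolute constant $C$ such that, for the discs of Lemma 4.1 and the datum (4.6),*

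$$\Big|\frac1{|B_i|}\int_{B_i}S_\lambda u^{(0)}-\big(M-2\lambda+\rho\,(S_\lambda v^{(0)})_i\big)\Big|\le C\sqrt n\,\rho^{3/2}\tag{4.7}$$

*for all $i$ and all $\lambda\in[0,1]$. The same estimate holds with $T_\lambda$ in place of $S_\lambda$ in both positions.*

*Proof.* Let $(u,v)$ be either $(S_\lambda u^{(0)},S_\lambda v^{(0)})$ or $(T_\lambda u^{(0)},T_\lambda v^{(0)})$. In the first case let $s_{ij}$ be as in (2.1). In the second case, optimality gives $s_{ij}=-s_{ji}\in\operatorname{Sign}(v_j-v_i)$ with $v_i=v_i^{(0)}+\lambda\sum_jw_{ij}s_{ij}$. In both cases $|v_i|\le5$. Define

$$U=(u-M+4)_+,\qquad V=\sum_i(4-2\lambda+\rho v_i)\chi_{\Omega_i},\qquad b=\sum_ib_i\chi_{\Omega_i}.$$

Let $U_0,V_0$ be the values at $\lambda=0$. They differ only on the caps, so $\|U_0-V_0\|^2=O(n\rho^3)$. We show that

$$\|U-V\|^2=O(n\rho^3).\tag{4.8}$$

*Step 1. The truncation.* By (F3), $0\le u\le M+1$. Comparison with $(M-1)\chi_{B_i}$ gives $u\ge M-1-2/R_i>M-4$ on $B_i$. Hence $0\le U\le5$ everywhere, and $U=u-M+4>0$ on the discs.

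We also have $\|u-u^{(0)}\|^2\le2\,\mathrm{TV}(u^{(0)})=O(nM)$. For the flow this follows from (F2) and the Cauchy–Schwarz inequality. For $T_\lambda$ it follows by testing (1.1) with $u^{(0)}$. Since $u^{(0)}=0$ on $\Omega_\infty$, Chebyshev's inequality gives $|\Omega_\infty\cap\{U>0\}|=O(n/M)$. Therefore

$$\int_{\Omega_\infty}U=O(n\rho^9).\tag{4.9}$$

*Step 2. The basic inequality.* Let $p\in\partial\mathrm{TV}(u)$. By the coarea formula, $\mathrm{TV}(u)=\mathrm{TV}(U)+\mathrm{TV}(u-U)$. Applying (F1) to $U$, to $u-U$ and to their sum shows that $\langle p,U\rangle=\mathrm{TV}(U)$.

Let $z$ be the field of Lemma 4.2. Mollifying $z$ shows that $-\langle\operatorname{div}z,U\rangle\le\mathrm{TV}(U)$. With (F1) and (4.4) we get

$$\langle-p,U-V\rangle\le\mathrm{TV}(V)-\mathrm{TV}(U)\le\langle\operatorname{div}z,U-V\rangle+O(n\rho^3).$$

Subtract $\langle b,U-V\rangle$ from both sides. On the right, $\Omega_\infty$ contributes $O(n\rho^3)$ by (4.3) and (4.9). The cells contribute $O(\sqrt n\,\rho^{3/2})\|U-V\|$ by (4.3). Hence

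$$\langle-p-b,\,U-V\rangle\le\tfrac12\|U-V\|^2+O(n\rho^3).\tag{4.10}$$

*Step 3. The flow.* For almost every $\lambda$ take $p=-u'$. We have $V'=b$ and $U'=u'\chi_{\{U>0\}}$. By Step 1, $U-V$ vanishes wherever $U=0$. So the left side of (4.10) equals $\frac12\frac d{d\lambda}\|U-V\|^2$, and Gronwall's inequality gives (4.8).

*Step 4. The minimizer.* For $\lambda>0$ take $p=(u^{(0)}-u)/\lambda$. Now $V-V_0=\lambda b$. On the discs, $u-u^{(0)}=U-U_0$. On $\Omega_\infty$,

$$(u-u^{(0)})(U-V)=uU\ge U^2=(U-U_0)(U-V).$$

Multiplying (4.10) by $\lambda\le1$ therefore gives

$$\|U-V\|^2-\langle U_0-V_0,U-V\rangle\le\tfrac12\|U-V\|^2+O(n\rho^3),$$

and (4.8) follows again.

Finally, average $U$ over $B_i$. On $\Omega_i$ use (4.8) and the Cauchy–Schwarz inequality. The caps contribute $O(\rho^3)$, since $U$ is bounded. This proves (4.7). ∎

We can now prove the main result.

**Theorem 4.4.** *The following hold for the unweighted isotropic TV flow (1.2) in $\mathbb R^2$.*

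(i) *PlaneFlow, with its tolerance given in binary, is PSPACE-hard. For the instances produced by the reduction, the corresponding mean of $T_\lambda u^{(0)}$ can be computed to the same tolerance in polynomial time.*

(ii) *Assume ETH. For every $c\ge1$ there is $\gamma>0$ such that no algorithm solves PlaneFlow in time $O(\ell^c\delta^{-\gamma})$.*

(iii) *For every $k\ge1$ there is a disc picture with $12k+8$ discs, described by $k^{O(1)}$ bits, for which the difference between the means of the flow over two overlapping discs changes sign at least $2^k$ times.*

*Proof.* Take an instance of GridFlow with time $\lambda$ and tolerance $\delta$. Let $\rho$ be the largest power of two with $\rho\le c_0/n^2$ and $C\sqrt{n\rho}\le\delta/2$. Then $\tilde u=u^{(0)}/(M+1)$ is a disc picture, and Lemma 4.1 constructs it in polynomial time. Put

$$\tilde\lambda=\frac\lambda{M+1},\qquad\tilde\delta=\frac{\rho\,\delta}{2(M+1)}.$$

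Since TV is one-homogeneous, $S_{\tilde\lambda}\tilde u=S_\lambda u^{(0)}/(M+1)$. By (4.7), the mean of $S_{\tilde\lambda}\tilde u$ over $B_i$ is within $\tilde\delta$ of

$$\frac{M-2\lambda+\rho\,(S_\lambda v^{(0)})_i}{M+1}.\tag{4.11}$$

An approximation of this mean to within $\tilde\delta$ therefore gives $(S_\lambda v^{(0)})_i$ to within $\delta$. Hardness follows from Theorem 3.3(ii).

In the same way, the mean of $T_{\tilde\lambda}\tilde u$ is within $\tilde\delta$ of (4.11) with $T_\lambda$ in place of $S_\lambda$. That number can be computed exactly in polynomial time from the grid instance [16]. This proves (i).

The new instance has length $\ell^{O(1)}$, and $\tilde\delta^{-1}=(n/\delta)^{O(1)}$. So the bounds (3.4) persist, with a larger absolute constant in place of the factor $2$ in the exponent $2\nu/L$, and with a larger $C_L$. The last paragraph of the proof of Theorem 3.3 now gives (ii).

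For (iii), apply the construction to the grid of Theorem 2.3, with $\delta$ equal to one third of the lower bound on the differences stated there. At each of the $2^{k+1}$ times, suitably rescaled, the difference of the two means has the same sign as the difference of the two pixel values. ∎

Part (iii) is consistent with the fact that the isotropic flow does not enlarge jumps [6]. Our estimates are in $L^2$ and concern the bulk of the discs, so they allow the transition between two discs to be steep but continuous.

## 5. Future Directions

**5.1. Upper Bounds in the Plane.** We have shown that GridFlow can be solved in polynomial space, but for PlaneFlow we have only the lower bound. It would be interesting to know whether PlaneFlow is in PSPACE, and whether finitely many discs can produce infinitely many reversals of contrast.

**5.2. Simpler Pictures.** Our pictures use many gray levels, and the union of their discs has holes. Both features are used: the first supplies the initial states, and the second lets signals split and recombine. We do not know whether the flow is hard for binary pictures or for simply connected unions of discs. Our lower bounds also make no claim about pixel grids with equal weights.

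**5.3. The Exponent of Accuracy.** Under ETH, Theorem 3.3 shows that the cost of following the weighted grid flow must involve a power of $1/\delta$. The best exponent remains open. It would determine how far higher-order marching schemes can improve on repeated TV denoising.
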